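\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[boxruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\imag}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{Floating point convergence of COCG for complex symmetric linear systems,
away from breakdown or after a random perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Conjugate Orthogonal Conjugate Gradient method (COCG) is analysed under
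rounding errors, without reorthogonalization, and with a real positive definite
preconditioner that may be applied inexactly. Two results are proved, both for a
number of bits logarithmic in the parameters of the problem. First, if the
preconditioned matrix is diagonalizable and the computed iteration stays away
from breakdown, the residual obeys the min-max polynomial bound on small discs
around the eigenvalues, up to a polynomial factor. This is a non-Hermitian
counterpart of Greenbaum's convergence bound for conjugate gradients. Second,
for every nonsingular complex symmetric matrix, both hypotheses hold with high
probability after a small random perturbation of the diagonal, of the right hand
side and of the first search direction. The perturbed iteration is forward
stable and satisfies the pseudospectral bound of full GMRES, again up to a
polynomial factor. An iteration bound for randomly perturbed COCG with a
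polynomial MHSS preconditioner follows. The exponents in the polynomial factors
are absolute constants, and are not optimized.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the iterative solution of $\bm A\bm x=\bm b$, where $\bm A$
is an $N\times N$ complex symmetric matrix. An important case, met in eddy
current computations, is $\bm A=\bm B+\imag\bm C$ with $\bm B$, $\bm C$ real
symmetric positive semidefinite (semi-SPD) and $\bm B+\bm C$ positive definite
(SPD). For this case Bertolazzi and Frego~\cite{BF} approximate one step of the
modified Hermitian and skew-Hermitian splitting (MHSS)~\cite{BBC} by a
polynomial in $\bm B+\bm C$. They use it to precondition COCG~\cite{VM}, and they
study the rounding errors made in evaluating the polynomial. This leaves open
whether the outer iteration converges, and whether it tolerates those errors.
The estimate for conjugate gradients (CG) that motivates the preconditioner does
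not apply, because COCG minimizes no norm and can break down.

For real symmetric matrices the corresponding questions have a classical answer.
Building on Paige~\cite{Paige}, Greenbaum~\cite{Greenbaum} showed that CG in
floating point behaves like exact CG on a matrix whose eigenvalues fill small
intervals around those of $\bm A$; see also~\cite{MMS}. Chen and
Trogdon~\cite{CT} proved forward stability for regular spectral distributions.
These analyses depend on the positivity of the inner product.

Much less is known without positivity. Exact breakdown is
non-generic~\cite{Joubert}. Rounding errors in the two-sided Lanczos process were
analysed by Bai~\cite{Bai} and by Paige, Panayotov and Zemke~\cite{PPZ}. The
closest earlier result is that of Tong and Ye~\cite{TY}, who bound the computed
BiCG residual by a polynomial in a perturbed matrix times an amplification
factor. The quantities in their bound depend on the conditioning of the computed
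basis, which is not controlled once biorthogonality is lost. Recently
Kelner~\cite{Kelner} gave a solver for general sparse systems with low bit
complexity; the concern here is instead an iteration count determined by the
spectrum. To the best of our knowledge, no such count was available for COCG or
BiCG under rounding errors.

The aim of this work is to supply one. For a compact set $\Omega\subset\CC$ put
\[
  E_j(\Omega)=\min\Big\{\max_{z\in\Omega}|q(z)|\;:\;\deg q\le j,\ q(0)=1\Big\}.
\]
Both main results state that the relative residual at step $j$ is at most
$\Theta^{C}(E_j(\Omega)+u)$, provided that the unit roundoff satisfies
$u\le\Theta^{-C}$. Here $C$ is an absolute constant. The parameter $\Theta$
involves $N$, the number of steps, the condition number of the preconditioner
and the reciprocal of a chosen radius $\delta$.
\begin{itemize}
\item Theorem~\ref{thm:main} treats the unmodified method. It assumes that the
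preconditioned matrix is diagonalizable and that four scalar indicators of
breakdown stay bounded. These bounds and the eigenvector condition number enter
$\Theta$, and $\Omega$ is the union of the discs of radius $\delta$ around the
eigenvalues. Global orthogonality may be lost completely.
\item Theorem~\ref{thm:random} applies to every nonsingular complex symmetric
matrix and every right hand side. The data and the first search direction are
perturbed at random, once, by at most $\delta$. The bound holds for the perturbed
system with high probability, whatever the rounding errors are, and $\Omega$ is
the $2\delta$-pseudospectrum. This is the standard pseudospectral bound for full
GMRES~\cite{TE}, obtained with a fixed number of stored vectors.
\end{itemize}

The proofs replace positivity by a conservation law: COCG is a symplectic map
that acts by similarity on a $2\times2$ matrix function. Matrices of this kind
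are familiar from discrete integrable systems~\cite{MV}, and so is the polynomial
growth of degrees~\cite{BV} used in Section~\ref{sec:stab}. The link between CG
and Stieltjes fractions goes back to~\cite{HS}, and CG with a wrong first
direction was studied by Powell~\cite{Powell}.

Section~\ref{sec:cocg} fixes the algorithm and the model of arithmetic, and
Section~\ref{sec:law} derives the conservation law. Section~\ref{sec:conv} proves
convergence away from breakdown. Section~\ref{sec:pert} introduces the random
perturbation, whose effect on breakdown and stability is the subject of
Section~\ref{sec:stab}. Section~\ref{sec:mhss} returns to the preconditioner
of~\cite{BF}, and Section~\ref{sec:concl} lists what remains open.

\subsection{The COCG iterative solver}\label{sec:cocg}

The method is recalled in Algorithm~\ref{alg}. The standard method has
$\bm e=\bm0$.

\begin{algorithm}[ht]
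  $\bm x_0\leftarrow\bm0$;\quad $\bm r_0\leftarrow\bm b$;\quad
  $\rho_0\leftarrow\bm r_0^T\bm P^{-1}\bm r_0$;\quad
  $\bm p_0\leftarrow\bm P^{-1}\bm r_0+\bm e$\;
  \For{$j=0,1,\ldots,k-1$}{
    $\alpha_j\leftarrow\rho_j/(\bm p_j^T\bm A\bm p_j)$;\quad
    $\bm x_{j+1}\leftarrow\bm x_j+\alpha_j\bm p_j$;\quad
    $\bm r_{j+1}\leftarrow\bm r_j-\alpha_j\bm A\bm p_j$\;
    $\rho_{j+1}\leftarrow\bm r_{j+1}^T\bm P^{-1}\bm r_{j+1}$;\quad
    $\beta_j\leftarrow\rho_{j+1}/\rho_j$;\quad
    $\bm p_{j+1}\leftarrow\bm P^{-1}\bm r_{j+1}+\beta_j\bm p_j$\;
  }
  \caption{COCG with preconditioner $\bm P$}\label{alg}
\end{algorithm}

\begin{assumption}\label{ass}
The matrix satisfies $\bm A=\bm A^T$ and $\norm{\bm A}\le2$, and $\bm P$ is real
SPD with eigenvalues in $[1,\chi]$. The products of $\bm A$ and of $\bm P^{-1}$
with a vector $\bm f$ are computed with an error of norm at most $u\norm{\bm f}$.
Every other scalar operation, including the input of data, has relative error at
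most $u$. There is no overflow or underflow. The errors are otherwise arbitrary.
\end{assumption}

Norms are Euclidean. The normalizations are harmless, since in exact arithmetic
the standard iterates do not change when $\bm P$ is multiplied by a nonzero
complex number. All constants in $O(1)$ are absolute.

For the analysis, set
\[
  \bm H=\bm P^{-1/2}\bm A\bm P^{-1/2},\qquad
  \bm v_j=\bm P^{-1/2}\bm r_j,\qquad
  \bm y_j=\bm P^{1/2}\bm p_j/(\bm v_j^T\bm v_j).
\]
Thus $\bm H=\bm H^T$ and $\norm{\bm H}\le2$. A pair
$\xi=(\bm v,\bm y)\in\CC^{2N}$ is called a \emph{state}. With
$\rho=\bm v^T\bm v$ and $\nu=\bm y^T\bm H\bm y$, one exact step is the map
$\Phi(\xi)=(\bm v^+,\bm y^+)$ given by
\begin{equation}\label{eq:Phi}
  \bm v^+=\bm v-\frac{\bm H\bm y}{\nu},\qquad
  \bm y^+=\bm y+\frac{\bm v^+}{\rho^+},
\end{equation}
and its coefficients are $\alpha=1/(\rho\nu)$ and $\beta=\rho^+/\rho$. A
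superscript $+$ always refers to $\Phi(\xi)$. The map $\Phi$ commutes with the
scalings $D_\sigma(\bm v,\bm y)=(\bm v/\sigma,\sigma\bm y)$. For computed states
$\xi_j$ we write $\sigma_j=|\bm v_j^T\bm v_j|^{1/2}$.

\begin{definition}\label{def:reg}
Let $K\ge1$. A state with $\rho\ne0$ is \emph{$K$-regular} if
\[
  \norm{\bm v}^2\le K|\rho|,\qquad |\rho|\,\norm{\bm y}^2\le K,\qquad
  |\alpha|\le K,\qquad |\beta|\ge1/K .
\]
\end{definition}

These conditions involve the current step only. The first three keep the
iteration away from the two kinds of breakdown. The last one only excludes an
enormous drop of the residual in a single step. Some such hypothesis is needed,
since the method stops at once if $\bm b^T\bm P^{-1}\bm b=0$.

\begin{lemma}\label{lem:step}
Let $\Theta\ge2N\chi K$. Around a $K$-regular state with $|\rho|=1$ there is a
ball of radius $\Theta^{-O(1)}$ on which all states are $2K$-regular and $\Phi$
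and its first two derivatives are bounded by $\Theta^{O(1)}$. If a computed state
$\xi_j$ is $K$-regular and $u\le\Theta^{-C}$ for a sufficiently large absolute
constant $C$, then
\[
  \norm{D_{\sigma_j}(\xi_{j+1}-\Phi(\xi_j))}\le\Theta^{O(1)}u,\qquad
  \Theta^{-O(1)}\le\sigma_{j+1}/\sigma_j\le\Theta^{O(1)} .
\]
\end{lemma}

\begin{proof}
When $|\rho|=1$, the vectors $\bm v,\bm y$ have norm at most $\sqrt K$, and the
divisors $\rho,\nu,\rho^+$ have modulus at least $1/K$. This gives the first
claim. The error model is invariant under division of $\bm r_j$ and $\bm p_j$ by
$\sigma_j$. After this scaling, the step consists of a fixed number of matrix
products, inner products, vector updates and divisions. Their operands and the
reciprocals of their divisors are bounded by $\Theta^{O(1)}$. Each operation
therefore commits an error $\Theta^{O(1)}u$ and amplifies earlier errors by
$\Theta^{O(1)}$.
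\end{proof}

\section{A conservation law for COCG}\label{sec:law}

Let $\Lambda$ be the spectrum of $\bm H$ and $\bm R=(z\bm I-\bm H)^{-1}$. To a
state associate the rational functions
\[
  a=z\,\bm v^T\bm R\bm v,\qquad c=\bm y^T\bm R\bm H\bm y,\qquad
  \theta=\bm v^T\bm R\bm H\bm y+\tfrac12,\qquad \Delta=\theta^2-ac,
\]
and the matrices
\[
  \bm L=\begin{pmatrix}\theta&c\\-a&-\theta\end{pmatrix},\qquad
  \bm S=\begin{pmatrix}1&0\\-z/\nu&1\end{pmatrix}
        \begin{pmatrix}1&1/\rho^+\\0&1\end{pmatrix}.
\]
Notice that $\bm L^2=\Delta\bm I$ and $\det\bm S=1$. As $z\to\infty$,
\begin{equation}\label{eq:inf}
  a\to\rho,\qquad zc\to\nu,\qquad \theta\to\tfrac12,\qquad
  \Delta=\tfrac14+\frac{\bm v^T\bm H\bm y-\rho\nu}{z}+O(z^{-2}).
\end{equation}

\begin{lemma}\label{lem:lax}
For every state at which $\Phi$ is defined, $\bm L^+=\bm S^{-1}\bm L\bm S$. The
quantities $\Delta(z)$, $\bm v^T\bm y$ and $\bm v^T\bm H\bm y-\rho\nu$ are
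invariant under $\Phi$ and $D_\sigma$. If $\bm y=\bm v/\rho$, as in the standard
start, then $\Delta\equiv1/4$ and $\bm v^T\bm y=1$.
\end{lemma}

\begin{proof}
The identity $\bm R\bm H=z\bm R-\bm I$ gives
\begin{equation}\label{eq:aux}
  \bm v^T\bm R\bm H\bm v=a-\rho,\qquad
  \bm y^T\bm H\bm R\bm H\bm y=zc-\nu .
\end{equation}
Put $\theta'=(\bm v^+)^T\bm R\bm H\bm y-\frac12$. Substituting \eqref{eq:Phi} and
using \eqref{eq:aux} yields
\begin{equation}\label{eq:upd}
\begin{aligned}
  \theta'&=\theta-\frac{zc}{\nu}, &\qquad
  a^+&=a-\frac{2z\theta}{\nu}+\frac{z^2c}{\nu^2},\\
  \theta^+&=\theta'+\frac{a^+}{\rho^+}, &\qquad
  c^+&=c+\frac{2\theta'}{\rho^+}+\frac{a^+}{(\rho^+)^2}.
\end{aligned}
\end{equation}
The two lines are the similarities by the two factors of $\bm S$. Hence
$\Delta^+=\Delta=\theta'^2-a^+c$, and \eqref{eq:inf} gives the invariance of
$\bm v^T\bm H\bm y-\rho\nu$. By \eqref{eq:Phi},
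\begin{equation}\label{eq:vy}
  (\bm v^+)^T\bm y=\bm v^T\bm y-1,\qquad (\bm v^+)^T\bm y^+=\bm v^T\bm y .
\end{equation}
The scaling $D_\sigma$ acts on $\bm L$ as the similarity by
$\diag(1/\sigma,\sigma)$. Finally, if $\bm y=\bm v/\rho$, then
$\theta=a/\rho-\frac12$ and $c=(a-\rho)/\rho^2$, so $\Delta=1/4$.
\end{proof}

No orthogonality relation was used. Where $\operatorname{Re}\Delta>0$, let
$s=\sqrt\Delta$ be the principal root and define
\[
  \bm\Pi=\frac{\bm L+s\bm I}{2s}.
\]
This is a projector of rank one, and $\bm\Pi\bm S=\bm S\bm\Pi^+$.

\begin{lemma}\label{lem:ends}
The matrix $\bm\Pi\bm S$ is holomorphic at $z=\infty$ and vanishes there. If
$0\notin\Lambda$ and $|\bm v^T\bm y-1|\le1/4$, then at $z=0$ both $\bm\Pi$ and
$\bm S$ have second row $(0,1)$.
\end{lemma}

\begin{proof}
The product of $2s\bm\Pi$ with the first factor of $\bm S$ is
\[
  \begin{pmatrix}\theta+s-zc/\nu&c\\-a-z(s-\theta)/\nu&s-\theta\end{pmatrix}.
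\]
Since $s-\theta=-ac/(s+\theta)$, all four entries tend to zero by \eqref{eq:inf}.
At $z=0$ one has $a=0$ and $\theta=\frac12-\bm v^T\bm y$, so that $s=-\theta$.
\end{proof}

\section{Convergence in floating point arithmetic}\label{sec:conv}

The plan is to multiply together the matrices $\bm\Pi\bm S$ of $j$ computed
steps. By Lemma~\ref{lem:ends}, the product has a zero of order $j$ at infinity,
and its value at the origin controls the residual. The difficulty is to bound
the product near the spectrum, where a factorwise estimate grows exponentially
with $j$. The first lemma shows that, where the product is large, it is close to
a polynomial. The second turns this fact into a bound.

\begin{lemma}\label{lem:point}
Let $t,Y\ge1$ and $0<j-i\le k$. Let $\bm\Pi_i,\ldots,\bm\Pi_j$ be $2\times2$
projectors of rank one, and let $\bm T_i,\ldots,\bm T_{j-1}$ have determinant
one. Suppose that all these matrices have norm at most $t$ and that
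\[
  \norm{\bm\Pi_l\bm T_l-\bm T_l\bm\Pi_{l+1}}\le\varepsilon\le(8kt^3Y^4)^{-1}.
\]
Put $\bm\Psi_{lm}=\bm\Pi_l\bm T_l\bm\Pi_{l+1}\cdots\bm T_{m-1}\bm\Pi_m$. If
$\norm{\bm\Psi_{lm}}\le Y$ for all $i\le l<m\le j$ and
$\norm{\bm\Psi_{ij}}\ge t$, then
\[
  \norm{\bm T_i\cdots\bm T_{j-1}-\bm\Psi_{ij}}\le4t .
\]
\end{lemma}

\begin{proof}
Choose $\bm V_l$ of determinant one, with columns of equal norm spanning the
range and the kernel of $\bm\Pi_l$. The columns of $\bm V_l$ and the rows of
$\bm V_l^{-1}$ have norm $\norm{\bm\Pi_l}^{1/2}$, so
$\norm{\bm V_l^{\pm1}}^2\le2t$. The matrix
$\bm Z_l=\bm V_l^{-1}\bm T_l\bm V_{l+1}$ has determinant one, norm at most
$2t^2$, and off-diagonal entries of modulus at most $2t\varepsilon$. Its first
diagonal entry $\mu_l$ thus satisfies $|\mu_l|\ge1/(4t^2)$, and
\[
  \norm{\bm Z_l-\diag(\mu_l,1/\mu_l)}\le4t\varepsilon .
\]
With $\mu_{lm}=\mu_l\cdots\mu_{m-1}$ one has
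$\bm\Psi_{lm}=\bm V_l\diag(\mu_{lm},0)\bm V_m^{-1}$, whence
$|\mu_{lm}|\le\norm{\bm\Psi_{lm}}\le t|\mu_{lm}|$. So $|\mu_{ij}|\ge1$ and
$|\mu_{lm}|\le Y$. From $\mu_{ij}=\mu_{il}\mu_{lm}\mu_{mj}$ it follows that
$|\mu_{lm}|\ge Y^{-2}$. Every product of consecutive matrices
$\diag(\mu_l,1/\mu_l)$ therefore has norm at most $Y^2$. Expanding the perturbed
product gives
\[
  \norm{\bm Z_i\cdots\bm Z_{j-1}-\diag(\mu_{ij},1/\mu_{ij})}
  \le Y^2\big((1+4t\varepsilon Y^2)^k-1\big)\le1 .
\]
Hence $\bm Z_i\cdots\bm Z_{j-1}$ is within $2$ of $\diag(\mu_{ij},0)$. Multiply
by $\bm V_i$ and $\bm V_j^{-1}$.
\end{proof}

Closeness to the spectrum is measured by
\[
  W(z)=\sum_{\lambda\in\Lambda}|z-\lambda|^{-1/4},\qquad W(\infty)=0 .
\]
Two classical facts are needed~\cite{Duren}. Let $f$ be univalent in the unit
disc, with $f(0)=0$. Then its image contains the disc of radius $|f'(0)|/4$
(Koebe). Moreover, the means of $|f|^{1/4}$ over circles centred at the origin
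are at most an absolute constant times $|f'(0)|^{1/4}$ (Prawitz).

\begin{lemma}\label{lem:remove}
There is an absolute constant $C_0\ge1$ with the following property. Let
$\tau>0$, $h\ge1$ and $G=9h^2$. Let $\bm F$ be a matrix function, holomorphic
near $\{W\le\tau\}$, with $\bm F(\infty)=\bm0$, and let $\bm Q$ be a matrix
polynomial. Suppose that on $\{W\le\tau\}$
\[
  \norm{\bm F}\le G^2,\qquad\text{and}\qquad
  \norm{\bm F-\bm Q}\le h\quad\text{wherever}\quad\norm{\bm F}\ge h .
\]
Then $\norm{\bm F}\le G$ on $\{W\le\tau/(4C_0)\}$.
\end{lemma}

\begin{proof}
Let $U$ be a bounded simply connected domain, and let $\varphi$ map the unit
disc conformally onto $U$ with $\varphi(0)=z_0\notin\Lambda$. Let
$\langle\cdot\rangle$ denote the mean over the unit circle, with $\varphi$
extended by radial limits. We claim that
\begin{equation}\label{eq:mean}
  \langle W\circ\varphi\rangle\le C_0W(z_0).
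\end{equation}
It suffices to treat one term of $W$. If $\lambda\notin U$, then
$f=(z_0-\lambda)/(\varphi-\lambda)-1$ is univalent, vanishes at $0$ and omits
$-1$. So $|f'(0)|\le4$, and $\langle|1+f|^{1/4}\rangle$ is bounded by an absolute
constant, as required. If $\lambda\in U$, let $\lambda'$ be a nearest point of
$\partial U$. When $|z_0-\lambda'|\ge|z_0-\lambda|/2$, use
$|z-\lambda|\ge|z-\lambda'|/2$ on $\partial U$ and the previous case. Otherwise
$|z-\lambda|\ge|\lambda'-\lambda|\ge|z_0-\lambda|/2$ on $\partial U$. This proves
\eqref{eq:mean}.

Now suppose that $W(z_0)\le\tau/(4C_0)$ and $\norm{\bm F(z_0)}>G$. Let $U_0$ be
the component of $\{W<\tau,\ \norm{\bm F}>h\}$ that contains $z_0$. It is bounded
because $\bm F(\infty)=\bm0$. Fill its holes: let $U$ be the complement of the
unbounded component of $\CC\setminus U_0$. Then $U$ is a bounded simply connected
domain and $\partial U\subset\partial U_0$.

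On $\partial U$ one has $W\le\tau$ and $\norm{\bm F}\ge h$, so
$\norm{\bm Q}\le G^2+h\le2hG^2$. At the points of $\partial U$ where $W<\tau$ one
has $\norm{\bm F}=h$, so $\norm{\bm Q}\le2h$. By \eqref{eq:mean},
$W\circ\varphi=\tau$ on at most a quarter of the unit circle. The function
$\log\norm{\bm Q\circ\varphi}$ is subharmonic and bounded above, hence
\[
  \log\norm{\bm Q(z_0)}\le\log(2h)+\tfrac14\log G^2 .
\]
Thus $\norm{\bm F(z_0)}\le2h\sqrt G+h\le G$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds under
Assumption~\ref{ass}. Let $\bm H$ be diagonalizable by a matrix of condition
number $\kappa$. Let $0<\delta<\min\{1,\dist(0,\Lambda)\}$, and let $\Omega$ be
the union of the closed discs of radius $\delta$ centred at the eigenvalues.
Suppose that the computed states $\xi_0,\ldots,\xi_{k-1}$ are $K$-regular, and
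put
\[
  \Theta=\frac{2Nk\chi\kappa K}{\delta},\qquad
  \Theta_0=\frac{2Nk\chi\kappa}{\delta}\,
           \frac{\norm{\bm v_0}^2}{|\bm v_0^T\bm v_0|}\le\Theta .
\]
If $u\le\Theta^{-C}$, and if $\bm e=\bm0$ or, more generally,
$\norm{\bm e}\le\Theta_0^{-C}\norm{\bm b}$, then for all $j\le k$
\[
  \norm{\bm r_j}\le\Theta^CE_j(\Omega)\norm{\bm b},\qquad
  \norm{\bm b-\bm A\bm x_j}\le\Theta^C\big(E_j(\Omega)+u\big)\norm{\bm b}.
\]
\end{theorem}

\begin{proof}
The exponents $O(1)$ below do not depend on $C$, which is chosen last.

\emph{Step 1: the domains.} Let $n=\lceil\log_2k\rceil$ and
\[
  \tau_l=(4C_0)^{n-l}N\delta^{-1/4},\qquad
  \mathcal D_l=\{W\le\tau_l\},\qquad 0\le l\le n .
\]
These sets decrease, and $\mathcal D_n$ contains every point at distance at least
$\delta$ from $\Lambda$. On $\mathcal D_0$ the distance from $\Lambda$ is at
least $\tau_0^{-4}\ge\Theta_0^{-O(1)}$. Hence $\norm{z\bm R}$ and
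$\norm{\bm R\bm H}$ are at most $\Theta_0^{O(1)}$ on $\mathcal D_0$.

\emph{Step 2: the projectors.} Put $\bar\xi_j=D_{\sigma_j}\xi_j$. By
Lemma~\ref{lem:step}, $\norm{\bar\xi_j}\le\Theta^{O(1)}$ for $j\le k$, and
\begin{equation}\label{eq:pseudo}
  \norm{\bar\xi_{j+1}-D_{\sigma_{j+1}/\sigma_j}\Phi(\bar\xi_j)}
  \le\Theta^{O(1)}u .
\end{equation}
The state $\bar\xi_0$ has norm at most $\Theta_0^{O(1)}$, and it is within
$\Theta_0^{O(1)-C}$ of a state with $\bm y=\bm v/\rho$. By Lemma~\ref{lem:lax},
the quantities $\Delta-\frac14$ (uniformly on $\mathcal D_0$) and
$\bm v^T\bm y-1$ are therefore at most $\Theta_0^{O(1)-C}$ initially. By the same
lemma and \eqref{eq:pseudo}, they change by at most $\Theta^{O(1)}u$ per step.
For $C$ large, both remain at most $1/8$ in modulus for all $j\le k$.

So the projector $\bm\Pi_j$ of $\bar\xi_j$ is holomorphic near $\mathcal D_0$,
with norm at most $\Theta^{O(1)}$ on $\mathcal D_0$. Let $\bm S_j$ be the matrix
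$\bm S$ of $\bar\xi_j$, and define the matrix polynomial
\[
  \bm T_j=\bm S_j\diag(\sigma_j/\sigma_{j+1},\ \sigma_{j+1}/\sigma_j).
\]
It has determinant one and norm at most $\Theta^{O(1)}(1+|z|)$. By
Lemma~\ref{lem:lax}, $\bm T_j^{-1}\bm\Pi_j\bm T_j$ is the projector of
$D_{\sigma_{j+1}/\sigma_j}\Phi(\bar\xi_j)$. Thus \eqref{eq:pseudo} gives
\begin{equation}\label{eq:comm}
  \norm{\bm\Pi_j\bm T_j-\bm T_j\bm\Pi_{j+1}}\le\Theta^{O(1)}(1+|z|)\,u
  \qquad\text{on }\mathcal D_0 .
\end{equation}
Define $\bm\Psi_{ij}(z)$ as in Lemma~\ref{lem:point}, so that
$\bm\Psi_{il}\bm\Psi_{lj}=\bm\Psi_{ij}$. By Lemma~\ref{lem:ends},
$\bm\Psi_{j,j+1}$ vanishes at infinity. It is bounded by $\Theta^{O(1)}$ on
$|z|=4$, so the Schwarz lemma gives a radius $R_0\le\Theta^{O(1)}$ beyond which
$\norm{\bm\Psi_{j,j+1}}\le1$. Fix $t\le\Theta^{O(1)}$, $t\ge1$, that bounds all
$\norm{\bm\Pi_j}$, $\norm{\bm T_j}$ and $\norm{\bm\Psi_{j,j+1}}$ on
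$\mathcal D_0\cap\{|z|\le R_0\}$. Put $h=4t$ and $G=9h^2$.

\emph{Step 3: doubling.} We show by induction on $l\le n$ that
\begin{equation}\label{eq:claim}
  \norm{\bm\Psi_{ij}}\le G\quad\text{on }\mathcal D_l
  \qquad\text{whenever }0<j-i\le2^l .
\end{equation}
The case $l=0$ follows from the choice of $t$. If \eqref{eq:claim} holds for
$l<n$, then all products of length at most $2^{l+1}$ are bounded by $G^2$ on
$\mathcal D_l$. Let $\bm\Psi_{ij}$ be one of them. At a point of $\mathcal D_l$
where $\norm{\bm\Psi_{ij}}\ge h$ one has $|z|\le R_0$. For $C$ large,
\eqref{eq:comm} allows Lemma~\ref{lem:point} to be applied there with $Y=G^2$,
and it gives $\norm{\bm\Psi_{ij}-\bm T_i\cdots\bm T_{j-1}}\le h$.
Lemma~\ref{lem:remove}, with $\bm F=\bm\Psi_{ij}$ and
$\bm Q=\bm T_i\cdots\bm T_{j-1}$, now yields \eqref{eq:claim} for $l+1$.

\emph{Step 4: the residual.} Let $1\le j\le k$, $\deg q\le j$ and $q(0)=1$. Since
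$\bm\Psi_{0j}$ has a zero of order $j$ at infinity, $q\bm\Psi_{0j}$ is
holomorphic outside $\Omega$, infinity included. The maximum principle and
\eqref{eq:claim} give $\norm{\bm\Psi_{0j}(0)}\le G\max_\Omega|q|$. By
Lemma~\ref{lem:ends}, the second row of $\bm\Psi_{0j}(0)$ is
$(0,\sigma_j/\sigma_0)$. Hence $\sigma_j\le GE_j(\Omega)\sigma_0$. Since
$\norm{\bm r_j}\le\Theta^{O(1)}\sigma_j$ and $\sigma_0\le2\norm{\bm b}$, the
first bound follows.

In particular, all $\bm r_j$, $\alpha_j\bm p_j$ and $\bm x_j$ have norm at most
$\Theta^{O(1)}\norm{\bm b}$. The updates of $\bm x_j$ and $\bm r_j$ use the same
computed vector $\bm p_j$ and scalar $\alpha_j$. So
$\bm b-\bm A\bm x_j-\bm r_j$ changes by at most $\Theta^{O(1)}u\norm{\bm b}$ per
step, which gives the second bound.
\end{proof}

\section{Perturbing the complex linear system}\label{sec:pert}

The hypotheses of Theorem~\ref{thm:main} are now enforced by randomization. Let
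$\norm{\bm A}\le1$ and $\norm{\bm b}=1$. Algorithm~\ref{alg} is applied to
\begin{equation}\label{eq:pert}
  \widetilde{\bm A}=\bm A+\diag(\bm d),\qquad
  \widetilde{\bm b}=\bm b+\delta\bm g,\qquad
  \bm e=\eta\bm g' .
\end{equation}
The entries of $\bm d/\delta$, $\sqrt N\bm g$ and $\sqrt N\bm g'$ are independent
and uniform in the complex unit disc. Put
$\widetilde{\bm H}=\bm P^{-1/2}\widetilde{\bm A}\bm P^{-1/2}$.

If $\zeta$ is uniform in a disc of radius $\varrho$, then
$\EE|\zeta-\zeta_0|^{-1}\le2/\varrho$ for every $\zeta_0$. Consequently, if
$f\not\equiv0$ is a quotient of polynomials of degree at most $m$, then
\begin{equation}\label{eq:log}
  \EE\,|f'(\zeta)/f(\zeta)|\le4m/\varrho .
\end{equation}

The next lemma is a version, for diagonal perturbations of symmetric pencils, of
pseudospectral shattering~\cite{BGKS}. Its proof uses spectral averaging in the
manner of~\cite{Wegner,AM}.

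\begin{lemma}\label{lem:shatter}
Let $0<\delta,\omega<1$ and $\Theta\ge2N\chi/(\delta\omega)$. With probability at
least $1-\omega/3$, the eigenvalues of $\widetilde{\bm H}$ are simple, their
mutual distances are at least $\Theta^{-O(1)}$, and there is a matrix $\bm X$ of
eigenvectors with $\bm X^T\bm X=\bm I$ and $\norm{\bm X}\le\Theta^{O(1)}$.
\end{lemma}

\begin{proof}
The discriminant of $\det(\widetilde{\bm A}-z\bm P)$ is a polynomial in $\bm d$.
It does not vanish identically: for $d_i=\zeta^i$ and $\zeta\to\infty$ the roots
have distinct orders of growth, since the principal minors of $\bm P$ are
nonzero. So the eigenvalues are almost surely simple, and they lie in $|z|\le2$.
Normalize the eigenvectors of the pencil by
$\bm t_\lambda^T\bm P\bm t_\lambda=1$. Then
$\partial\lambda/\partial d_i=t_{\lambda,i}^2$, and the columns of $\bm X$ are
the vectors $\bm P^{1/2}\bm t_\lambda$.

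Let $\bm G(z)=\bm G^{(i)}(z)$ be the inverse of the matrix obtained by deleting
row and column $i$ from $\widetilde{\bm A}-z\bm P$. It does not depend on $d_i$.
Fix $z$. The entry $G_{ll}$ has the form $1/(d_l-\zeta_0)$ with $\zeta_0$
independent of $d_l$, so $\EE|G_{ll}|\le2/\delta$. As a function of $d_m$, it is
a quotient of polynomials of degree at most one, with derivative $-G_{lm}^2$.
Thus $|G_{lm}|^2=|G_{ll}|\,|\partial_m\log G_{ll}|$. By \eqref{eq:log} and the
Cauchy--Schwarz inequality, $\EE|G_{lm}|\le3/\delta$. Hence
$\EE\norm{\bm G^{(i)}(z)}\le3N^2/\delta$.

Fix all entries of $\bm d$ except $d_i$. The determinant of the pencil is affine
in $d_i$, so a given number $\lambda$ is an eigenvalue with
$\partial\lambda/\partial d_i\ne0$ for at most one value of $d_i$. The change of
variable from $d_i$ to $\lambda$, whose real Jacobian is $|t_{\lambda,i}|^4$,
gives
\[
  \EE\sum_\lambda|t_{\lambda,i}|^4\big(1+\norm{\bm G^{(i)}(\lambda)}\big)
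  \le\frac1{\pi\delta^2}\int_{|z|\le2}\big(1+\EE\norm{\bm G^{(i)}(z)}\big)
  \,\mathrm d\mathrm{Area}(z)\le\Theta^{O(1)} ,
\]
where terms with $t_{\lambda,i}=0$ are omitted. By Markov's inequality, with
probability at least $1-\omega/3$ all these sums are at most $\Theta^{O(1)}$.
This bounds $\norm{\bm X}$.

For a given $\lambda$, choose $i$ with $|t_{\lambda,i}|^2\ge1/(N\chi)$, so that
$\norm{\bm G^{(i)}(\lambda)}\le\Theta^{O(1)}$. For another eigenvalue $\mu$, the
vector $\bm f=\bm t_\mu-(t_{\mu,i}/t_{\lambda,i})\bm t_\lambda$ has $f_i=0$ and
satisfies $(\widetilde{\bm A}-\lambda\bm P)\bm f=(\mu-\lambda)\bm P\bm t_\mu$.
Therefore
\[
  1=|\bm t_\mu^T\bm P\bm f|
  \le|\mu-\lambda|\,\norm{\bm G^{(i)}(\lambda)}\,\norm{\bm P\bm t_\mu}^2 ,
\]
which bounds the distances from below.
\end{proof}

\section{Numerical stability}\label{sec:stab}

The standard start lies on the set $\bm y=\bm v/\rho$, which has measure zero in
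$\CC^{2N}$. The perturbation $\bm e$ moves it to a generic state. At such a state
$\Phi$ is stable, for the two reasons given next.

Each half of \eqref{eq:Phi} adds to one variable the gradient of a function of
the other, namely of $-\frac12\log\nu$ or of $\frac12\log\rho$. So $\Phi$ is
birational and preserves the form $\sum_i\mathrm dv_i\wedge\mathrm dy_i$. In
particular, along an exact orbit $\xi_j=\Phi^j(\xi_0)$, the quantities $\rho_j$
and $\nu_j$ are nonzero rational functions of $\xi_0$. This holds for all $j$,
even for $j>N$.

\begin{lemma}\label{lem:deg}
For $j\le k+1$, the functions $\rho_j$, $\nu_j$ and the entries of
$\Phi^j(\xi_0)$ are quotients of polynomials in $\xi_0$ of degree $O(k^4)$.
\end{lemma}

\begin{proof}
Work with formal series in $1/z$, with $s=\sqrt\Delta=\frac12+O(1/z)$, and put
$f=c/(\theta+s)=(\theta-s)/a$. From \eqref{eq:upd} and $s^2=\theta'^2-a^+c$,
\[
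  \frac1f-\frac z\nu=\frac{\theta'+s}{c}=\frac{a^+}{\theta'-s},\qquad
  f^+-\frac1{\rho^+}=\frac{\theta'-s}{a^+}.
\]
Hence
\[
  \rho f=\cfrac{\rho\nu/z}{1-\cfrac{\rho^+\nu/z}{1-\rho^+f^+}} .
\]
Iterating gives the Stieltjes fraction
\[
  \frac1{1-\rho_0f_0}=\sum_{l\ge0}\frac{m_l}{z^l}
  =\cfrac1{1-\cfrac{\gamma_1/z}{1-\cfrac{\gamma_2/z}{1-\cdots}}},\qquad
  \gamma_{2j+1}=\rho_j\nu_j,\quad\gamma_{2j+2}=\rho_{j+1}\nu_j .
\]
The classical formulas for its coefficients~\cite[Ch.~7]{JT} are
\[
  \gamma_1\cdots\gamma_{2j+i}=\frac{h^{(i)}_{j+1}}{h^{(i)}_j},\qquad
  h_j^{(i)}=\det(m_{l+l'+i})_{0\le l,l'<j},\qquad i=0,1 .
\]
By \eqref{eq:inf}, the series $4\Delta$, $\theta+s$ and $1-\rho_0f_0$ have
constant term one. So $m_l$ is a polynomial in $\xi_0$ of degree $O(l)$. It
follows that the $\gamma_l$ needed have degree $O(k^2)$, and that $\rho_j$ and
$\nu_j$ have degree $O(k^3)$. Finally, \eqref{eq:Phi} expresses $\Phi^j(\xi_0)$
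as the result of $2j$ linear maps with coefficients $1/\nu_l$ and
$1/\rho_{l+1}$. This gives degree $O(k^4)$.
\end{proof}

For fixed $z\notin\Lambda$, let $\mathcal X$ be the Hamiltonian vector field
$\dot{\bm v}=-\partial\Delta/\partial\bm y$,
$\dot{\bm y}=\partial\Delta/\partial\bm v$. Since $\Phi$ is symplectic and
preserves $\Delta$, it preserves $\mathcal X$. Thus the derivative of $\log\rho$
along $\mathcal X$ at $\xi_j$ equals the derivative of $\log\rho_j$ along
$\mathcal X$ at $\xi_0$, and likewise for $\nu$.

\begin{lemma}\label{lem:flow}
Along an exact orbit,
\[
  \frac{a_j}{\rho_j}=2\theta_j-\tfrac12\mathcal X\log\rho_j,\qquad
  \frac{zc_j}{\nu_j}=2\theta_j+\tfrac12\mathcal X\log\nu_j,\qquad
  \theta_{j+1}-\theta_j=\tfrac12\mathcal X\log(\nu_j\rho_{j+1}).
\]
\end{lemma}

\begin{proof}
The field is
\[
  \dot{\bm v}=2a\bm R\bm H\bm y-2\theta\bm R\bm H\bm v,\qquad
  \dot{\bm y}=2\theta\bm R\bm H\bm y-2cz\bm R\bm v .
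\]
By \eqref{eq:aux}, $\dot\rho=2\bm v^T\dot{\bm v}=4\theta\rho-2a$ and
$\dot\nu=2\bm y^T\bm H\dot{\bm y}=2zc-4\theta\nu$. These are the first two
identities. Substituting them into
$\theta_{j+1}=\theta_j-zc_j/\nu_j+a_{j+1}/\rho_{j+1}$, which comes from
\eqref{eq:upd}, gives the third.
\end{proof}

Denote by
$\Lambda_\varepsilon(\bm H)=\{z:\sigma_{\min}(z\bm I-\bm H)\le\varepsilon\}$ the
$\varepsilon$-pseudospectrum of $\bm H$.

\begin{theorem}\label{thm:random}
There are absolute constants $C_1,C_2$ such that the following holds. Let $\bm A$
be any nonsingular complex symmetric matrix with $\norm{\bm A}\le1$, and let
$\norm{\bm b}=1$. Let $0<2\delta<\sigma_{\min}(\bm H)$, $0<\omega<1$ and
\[
  \Theta=\frac{2Nk\chi}{\delta\omega},\qquad \eta=\Theta^{-C_1},\qquad
  u\le\Theta^{-C_2}.
\]
Run $k$ steps of Algorithm~\ref{alg} on the data \eqref{eq:pert}, under
Assumption~\ref{ass}. Then, with probability at least $1-\omega$, for all
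admissible rounding errors:
\begin{enumerate}
\item[(i)] the computed states $\xi_0,\ldots,\xi_{k-1}$ are
$\Theta^{C_2}$-regular, so there is no breakdown;
\item[(ii)] the residuals $\bm r_j^\star$ of the exact iteration on the same data
satisfy $\norm{\bm r_j-\bm r_j^\star}\le\Theta^{C_2}u\norm{\bm r_j^\star}$ for
$j\le k$;
\item[(iii)] for $j\le k$,
\[
  \norm{\widetilde{\bm b}-\widetilde{\bm A}\bm x_j}
  \le\Theta^{C_2}\big(E_j(\Lambda_{2\delta}(\bm H))+u\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The earlier notation is applied to the perturbed system. Fix $\bm d$ in the event
of Lemma~\ref{lem:shatter}. Since $\norm{\widetilde{\bm H}-\bm H}\le\delta$, the
discs of radius $\delta$ around the eigenvalues of $\widetilde{\bm H}$ lie in
$\Lambda_{2\delta}(\bm H)$, which does not contain the origin. Steps 1--3 concern
the exact orbit, which is almost surely well defined; the star is omitted there.

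\emph{Step 1: the start.} As a function of $g_1$, $\rho_0$ is a quadratic with
leading coefficient at least $\delta^2/\chi$. Put
\[
  \epsilon=\bm v_0^T\bm y_0-1=\eta\,\widetilde{\bm b}^T\bm g'/\rho_0 .
\]
Here $\norm{\widetilde{\bm b}}\ge1/2$, so $\widetilde{\bm b}^T\bm g'$ is linear
in $\bm g'$ with a coefficient of modulus at least $1/(2\sqrt N)$. Hence, outside
an event of probability $\omega/3$,
\[
  |\rho_0|\ge\Theta^{-O(1)},\qquad
  \eta\,\Theta^{-O(1)}\le|\epsilon|\le\eta\,\Theta^{O(1)} .
\]
Together with Lemma~\ref{lem:shatter}, this bounds the parameter $\Theta_0$ of
Theorem~\ref{thm:main} by $\Theta^{O(1)}$, with an exponent independent of $C_1$.
Fix $C_1$ so large that $|\epsilon|\le1/4$ and that $\bm e$ meets the hypothesis
of that theorem. From now on the exponents may depend on $C_1$.

\emph{Step 2: derivatives.} Let $f$ be one of the functions in
Lemma~\ref{lem:deg}, not identically zero. It has degree $O(k^4)$ in
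$(\bm g,\bm g')$ too. Apply \eqref{eq:log} in each variable, followed by Markov's
inequality and a union bound. Outside an event of probability $\omega/3$, all
logarithmic derivatives of all these functions are at most $\Theta^{O(1)}$. The
inverse change of variables is
\[
  \bm g=(\bm P^{1/2}\bm v_0-\bm b)/\delta,\qquad
  \bm g'=\bm P^{-1/2}(\rho_0\bm y_0-\bm v_0)/\eta ,
\]
and its derivative is at most $\Theta^{O(1)}$. Therefore
\begin{equation}\label{eq:grad}
  \norm{\nabla_{\xi_0}f}\le\Theta^{O(1)}|f| .
\end{equation}

\emph{Step 3: regularity.} Around each eigenvalue $\lambda$ of
$\widetilde{\bm H}$, draw a circle whose radius is half the distance to the
nearest other eigenvalue or to the origin, whichever is smaller. On these circles
$1/|z|$, $\norm{\bm R}$, $|\theta_0|$ and $\norm{\mathcal X(\xi_0)}$ are at most
$\Theta^{O(1)}$. By \eqref{eq:grad} and Lemma~\ref{lem:flow}, the same holds
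first for $|\theta_j|$, and then for $|a_j/(z\rho_j)|$ and $|c_j/\nu_j|$. If
$\bm x_\lambda$ is the column of $\bm X$ belonging to $\lambda$, the residues of
the last two functions at $\lambda$ are
\[
  (\bm x_\lambda^T\bm v_j)^2/\rho_j\qquad\text{and}\qquad
  \lambda\,(\bm x_\lambda^T\bm y_j)^2/\nu_j .
\]
Cauchy's formula and $\bm X\bm X^T=\bm I$ give a number $K'\le\Theta^{O(1)}$ with
\begin{equation}\label{eq:cos}
  \norm{\bm v_j}^2\le K'|\rho_j|,\qquad\norm{\bm y_j}^2\le K'|\nu_j|,\qquad
  j\le k+1 .
\end{equation}
Let $t_j=\norm{\bm v_j}\norm{\bm y_j}$. Since $\bm v_j^T\bm y_j=1+\epsilon$, one
has $t_j\ge3/4$. The invariance of $\bm v^T\widetilde{\bm H}\bm y-\rho\nu$ gives
\[
  (t_j/K')^2\le|\rho_j\nu_j|\le2t_j+\Theta^{O(1)},
\]
so $t_j\le\Theta^{O(1)}$. Thus $|\rho_j|\norm{\bm y_j}^2$ and
$|\alpha_j|^{\pm1}$ are at most $\Theta^{O(1)}$. By \eqref{eq:vy},
$\bm v_{j+1}^T\bm y_j=\epsilon$, and \eqref{eq:cos} then yields
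\[
  |\beta_j|=|\alpha_j\rho_{j+1}\nu_j|\ge|\alpha_j|\,|\epsilon|^2/K'^2
  \ge\Theta^{-O(1)} .
\]
The exact states with $j\le k$ are therefore $K$-regular, with
$K\le\Theta^{O(1)}$.

\emph{Step 4: rounding errors.} Restore the star for the exact orbit, and let
\[
  \bm J_j=D_{\sigma_j^\star}\,(\Phi^j)'(\xi_0^\star)\,D_{\sigma_0^\star}^{-1},
  \qquad
  \bm\varepsilon_j=D_{\sigma_j^\star}(\xi_j-\xi_j^\star).
\]
By \eqref{eq:grad} and regularity, $\norm{\bm J_j}\le\Theta^{O(1)}$. The matrix
$\bm J_j$ is symplectic, so $\norm{\bm J_j^{-1}}=\norm{\bm J_j}$. Initially
$\norm{\bm\varepsilon_0}\le\Theta^{O(1)}u$. As long as $\bm\varepsilon_j$ stays
within the ball of Lemma~\ref{lem:step}, the computed state is $2K$-regular and
\[
  \norm{\bm\varepsilon_{j+1}-\bm J_{j+1}\bm J_j^{-1}\bm\varepsilon_j}
  \le\Theta^{O(1)}\big(u+\norm{\bm\varepsilon_j}^2\big).
\]
Summing this recurrence gives
$\norm{\bm\varepsilon_j}\le Z(u+\max_{i<j}\norm{\bm\varepsilon_i}^2)$ with
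$Z\le\Theta^{O(1)}$. If $C_2$ is large, then $4Z^2u\le1$ and $2Zu$ is less than
the radius of the ball. By induction, $\norm{\bm\varepsilon_j}\le2Zu$ for all
$j\le k$. This proves (i) and (ii). Theorem~\ref{thm:main} now applies with $2K$
in place of $K$, and gives (iii) after increasing $C_2$.
\end{proof}

\begin{remark}
The vector $\bm d$ was used only to obtain the conclusion of
Lemma~\ref{lem:shatter}. If $\bm H$ already has simple eigenvalues, one may take
$\bm d=\bm0$, provided that $\Theta$ is multiplied by the eigenvector condition
number and by the larger of $1$ and the reciprocal of the smallest eigenvalue
gap.
\end{remark}

\begin{remark}
General linear systems reduce to the symmetric case. For any square matrix
$\bm G$, let
\[
  \bm U=\frac12\begin{pmatrix}(1+\imag)\bm I&(1-\imag)\bm I\\
                              (1-\imag)\bm I&(1+\imag)\bm I\end{pmatrix},\qquad
  \bm A=\bm U\begin{pmatrix}\bm G&\bm0\\\bm0&\bm G^T\end{pmatrix}\bm U^{-1}.
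\]
The matrix $\bm U$ is symmetric and unitary, and $\bm U^2$ exchanges the two
blocks. Hence $\bm A$ is complex symmetric and has the same pseudospectra as
$\bm G$. Theorem~\ref{thm:random} thus gives a randomized short recurrence, with
the pseudospectral bound in floating point, for every nonsingular $\bm G$. It
uses one product with $\bm G$ and one with $\bm G^T$ per step.
\end{remark}

\section{Use of polynomial MHSS as preconditioner}\label{sec:mhss}

As in~\cite{BF}, let $\bm A=\bm B+\imag\bm C$ with $\bm B$, $\bm C$ semi-SPD.
Suppose that the system is scaled so that $\bm M=\bm B+\bm C$ has its eigenvalues
in $[1/\kappa_M,1]$. Then $\norm{\bm A}\le1$ and
$\norm{\bm A^{-1}}\le\sqrt2\,\kappa_M$.

\begin{corollary}\label{cor}
Let $\norm{\bm b}=1$ and $0<\varepsilon,\omega\le1/2$. Let $\kappa'$ be the ratio
of the extreme eigenvalues of $\bm P^{-1}\bm M$, and put
$\mathcal L=\log(N\chi\kappa_M/(\varepsilon\omega))$. Under Assumption~\ref{ass},
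COCG with the perturbation \eqref{eq:pert}, for
$\delta=\varepsilon/(20\chi\kappa_M)$ and $\eta$ as in Theorem~\ref{thm:random},
reaches $\norm{\bm b-\bm A\bm x_k}\le\varepsilon$ with probability at least
$1-\omega$, using
\[
  k=O\big(\kappa'^{\,2/3}\mathcal L\big)\ \text{iterations}
  \qquad\text{and}\qquad\log(1/u)=O(\mathcal L).
\]
\end{corollary}

\begin{proof}
Let $\ell\ge1/(\chi\kappa_M)$ be the smallest eigenvalue of $\bm P^{-1}\bm M$.
The numerical range of $\bm H/\ell$ lies in
$\{x+\imag y:\ x,y\ge0,\ 1\le x+y\le\kappa'\}$. Since $2\delta\le\ell/10$, one has
$\Lambda_{2\delta}(\bm H)\subset\ell\,\Omega$, where
\[
  \Omega_\infty=\{x+\imag y:\ x,y\ge-\tfrac14,\ x+y\ge\tfrac12\},\qquad
  \Omega=\Omega_\infty\cap\{x+y\le2\kappa'\}.
\]
Let $g$ be the Green function of the complement of $\Omega$, with pole at
infinity. For a compact convex set that does not contain the origin,
$E_k(\Omega)\le3e^{-kg(0)}$~\cite{BGT}.

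Let $\psi$ be the imaginary part of a fixed conformal map of
$\CC\setminus\Omega_\infty$ onto the upper half-plane that fixes infinity. It is
positive and harmonic, and it vanishes on $\partial\Omega_\infty$. It is
$O(1+|z|^{2/3})$, because the domain has opening $3\pi/2$ at infinity. Since
$\Omega\subset\{|z|\le3\kappa'\}$, one has $g\ge\log2$ on $|z|=6\kappa'$. The
maximum principle on $\{|z|<6\kappa'\}\setminus\Omega_\infty$ shows that
$g(0)$ is at least an absolute constant times $\kappa'^{-2/3}$.

As $\kappa'\le\chi\kappa_M$, the parameter of Theorem~\ref{thm:random} satisfies
$\log\Theta=O(\mathcal L)$. So $k$ and $u$ can be chosen as stated with
$\norm{\widetilde{\bm b}-\widetilde{\bm A}\bm x_k}\le\varepsilon/4$. Then
$\norm{\bm x_k}\le3\kappa_M$, and
$\norm{\bm b-\bm A\bm x_k}\le\varepsilon/4+\delta+3\kappa_M\delta\le\varepsilon$.
\end{proof}

\begin{remark}
The Chebyshev preconditioner of~\cite{BF} is a scalar multiple of $s_m(\bm M)$.
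It satisfies $|1-\lambda s_m(\lambda)|\le\vartheta$ on an interval
$[\lambda_m,1]$, where $\vartheta<1$ is fixed and $\lambda_m=O(m^{-2})$. On
$[0,\lambda_m]$ the function $1-\lambda s_m(\lambda)$ is convex and decreasing.
Hence
\[
  (1-\vartheta)\min\{1,\lambda/\lambda_m\}\le\lambda s_m(\lambda)\le1+\vartheta
  \qquad\text{on }(0,1].
\]
So $s_m(\bm M)$ is SPD, $\kappa'=O(1+\kappa_M/m^2)$ and
$\chi\le\kappa'\kappa_M$. For every degree $m\ge1$, Corollary~\ref{cor} gives
\[
  O\big((1+\kappa_M/m^2)^{2/3}\,\mathcal L\big)
\]
iterations, provided that the polynomial is evaluated with the accuracy of
Assumption~\ref{ass}.
\end{remark}

\section{Conclusions}\label{sec:concl}

COCG conserves the determinant of a $2\times2$ matrix function, and rounding
errors change this determinant only additively. For a diagonalizable
preconditioned matrix, this forces convergence at the rate given by small discs
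around the eigenvalues, as long as the computed iteration stays away from
breakdown. After a small random perturbation, the same structure excludes
breakdown with high probability and makes the iteration forward stable, for every
nonsingular complex symmetric matrix.

The results have three limitations. The exponents produced by the proofs are
large, so the theorems determine the order of the precision required but give no
useful numerical bound in double precision; no numerical tests are reported. The
absence of breakdown is proved only when the first search direction is perturbed,
and for the standard start it remains a hypothesis. Finally, the COCR variant
used in~\cite{BF}, which updates $\bm A\bm p_j$ by a further recurrence, is not
covered.

\end{document}
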